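# Bias-Cancelling Mixing for Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD (D-SGD) is biased when the nodes hold different data. Dandi et al. (2022) bound the resulting cost by $\zeta'/(p\varepsilon^{3/2})$ iterations for non-convex objectives and $\zeta'/(p\varepsilon^{1/2})$ for strongly convex ones, where $p$ is the consensus factor and $\zeta'$ is the one-step gradient mixing error. We refine their theorem by showing that, to first order, only a signed time average of the mixing error matters. On every connected graph, we construct a periodic sequence of mixing matrices for which this average is exactly zero for all data. For objectives with Lipschitz Hessians, the exponents of unmodified D-SGD then drop from $3/2$ to $5/4$ and from $1/2$ to $1/4$. Without any assumption on the Hessians, the same sequence reduces the network factor on a ring from $n^2$ to $n$. We prove that, with a constant stepsize, no choice of mixing matrices improves these exponents or this factor, even if it depends on the data.

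## 1 Introduction

In decentralized training, each node alternates between a stochastic gradient step on its own data and an exchange of parameters with its neighbors (Lian et al., 2017). The graph is usually given, but the mixing weights are free and may change at every step.

Heterogeneous data hurts in two ways: (i) local gradients pull the local models apart, and (ii) gradients evaluated at these displaced models bias their average. Dandi et al. (2022) choose weights that make the first effect small, and use it to bound the second. On a sparse graph the first effect cannot in general be removed, so this approach improves the coefficient of the heterogeneity term but not its dependence on the accuracy $\varepsilon$.

We address the second effect directly. The displacements need not be small if they cancel over time at each node, and we show that the mixing weights alone can enforce this. The method remains plain D-SGD, with a constant stepsize, one gradient and one communication round per iteration, and no auxiliary variables.

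Our contributions are:

1. We prove a convergence theorem in terms of a new quantity, the *persistent heterogeneity* (Theorem 1). The three rates of Dandi et al. are a special case.
2. We construct, on every connected graph, a deterministic schedule whose persistent heterogeneity is zero (Theorem 2). This gives the improved exponents and the improved network factor (Corollary 1).
3. We prove lower bounds for all sequences of mixing matrices, including data-dependent ones (Theorem 3). The new exponents are optimal on every connected non-complete graph, and the new network factor is optimal on rings and paths.

## 2 Related Work

Koloskova et al. (2020) analyze D-SGD under time-varying mixing. Dandi et al. (2022) and Le Bars et al. (2023) replace their heterogeneity constant by one measured after a mixing step, and Vogels et al. (2023) relate heterogeneity to the spectrum of the graph. Takezawa et al. (2026) sharpen the noise term using all eigenvalues of a fixed mixing matrix. Their heterogeneity term retains the factor $1/p$ and the exponents $3/2$ and $1/2$.

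Two works that use second-order smoothness are closest to ours. Li and Wai (2024) expand the local gradients around the average, as we do. Their rate has a better exponent when the local Hessians coincide, and it requires fourth moments of the noise. Versini et al. (2026) compute the first-order bias of a fixed matrix $W$ for strongly convex objectives. It is governed by $(I-W)^\dagger W$, of which our measure is a time-varying analogue. They remove this bias by Richardson–Romberg extrapolation, which combines runs with different stepsizes. We use a single run, allow different Hessians and non-convex objectives, and need only bounded variance.

Gradient tracking, $D^2$ (Tang et al., 2018), and methods with several accelerated gossip rounds per update (Lu and De Sa, 2021) avoid the heterogeneity term by changing the algorithm. Our upper and lower bounds concern D-SGD itself.

Our construction borrows several ideas. Reversing the order of the data cancels an error term in shuffling methods (Rajput et al., 2022). Takezawa et al. (2023) obtain exact averaging from $O(\log n)$ matchings when any two nodes may communicate. Routing by swaps goes back to Alon et al. (1994), and emulating a path on a spanning tree so that all pairs meet appears in work on acquaintance time (Angel and Shinkar, 2016). Our lower bound turns disagreement into bias through asymmetric curvature, as Glasgow et al. (2022) do for Local SGD.

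## 3 Setup

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E\,F_i(x,\xi_i)$ and $f^\star=\inf f>-\infty$. The $n\ge2$ nodes form a connected undirected graph $\mathcal G=(V,E)$. Let $\mathcal M$ be the set of nonnegative doubly stochastic matrices with $w_{ij}=0$ for distinct non-adjacent $i,j$.

For $X=[x_1,\dots,x_n]$, write $\partial f(X)=[\nabla f_1(x_1),\dots,\nabla f_n(x_n)]$, and define $\partial F(X,\xi)$ likewise. For a vector $x$, we abbreviate $\partial f(x\mathbf 1^\top)$ to $\partial f(x)$. Set
$$J=\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \Pi=I-J,\qquad |Z|=\|Z\|_F/\sqrt n .$$

> **Algorithm 1 (D-SGD).** Start from $X_0=x_0\mathbf 1^\top$. Given a stepsize $\eta$ and a *schedule* $W_0,W_1,\ldots\in\mathcal M$, iterate
> $$G_t=\partial F(X_t,\xi_t),\qquad X_{t+1}=(X_t-\eta G_t)W_t .$$

As in Dandi et al., the guarantees concern the average $\bar x_t=X_t\mathbf 1/n$. For $r\le t$, let $W_{r,t}=W_r\cdots W_{t-1}$, with $W_{t,t}=I$, and let $\Phi_{r,t}=W_{r,t}-J$.

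### 3.1 Standard Assumptions

**Assumption 1 (Smoothness).** Each $F_i(\cdot,\xi)$ has an $L$-Lipschitz gradient.

**Assumption 2 ($\mu$-convexity).** Each $f_i$ is $\mu$-strongly convex for some $\mu\ge0$, and $f$ has a minimizer $x^\star$. We use this only where stated.

**Assumption 3 (Bounded variance).** The samples are independent across nodes and steps, the stochastic gradients are unbiased, and $\mathbb E|\partial F(X,\xi)-\partial f(X)|^2\le\sigma^2$ for all $X$.

**Assumption 4 (Hessian regularity).** Either $\nu=0$ and $Q=L$, in which case nothing is assumed, or $\nu\in(0,1]$ and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le Q\|x-y\|^\nu$ for all $i,x,y$.

Following Koloskova et al. (2020), we require contraction only over blocks $I_k=\{k\tau,\dots,(k+1)\tau-1\}$ of $\tau$ steps.

**Assumption 5 (Block consensus).** The schedule is independent of the samples, and its blocks are mutually independent. For some $\theta\in[0,\frac12]$, all $k$ and all $Z$,
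$$\mathbb E|Z\Phi_{k\tau,(k+1)\tau}|^2\le\theta^2|Z|^2 .$$

### 3.2 Persistent Heterogeneity

The classical constant $\zeta$ and the relative constant $\zeta'$ of Dandi et al. satisfy
$$|\partial f(x)\Pi|\le\zeta,\qquad \mathbb E|\partial f(x)(W_t-J)|^2\le\zeta'^2 .$$
Here and in the next assumption, $x$ ranges over $\mathbb R^d$ in the non-convex case, and $x=x^\star$ in the convex cases.

Let $A_{u,t}=\sum_{r=u}^{t-1}\Phi_{r,t}$. Gradients frozen at $x$ from time $u$ onward would create the disagreement $-\eta\,\partial f(x)A_{u,t}$ at time $t$. We measure its size and its time average separately.

**Assumption 6 (Accumulated and persistent heterogeneity).** Let $u_k=\max\{k-1,0\}\tau$. There are constants $\Lambda,\beta$ such that, for all $k$,
$$\mathbb E|\partial f(x)A_{k\tau,t}|^{2+2\nu}\le\Lambda^{2+2\nu}\quad\text{for }k\tau\le t\le(k+2)\tau,$$
$$\mathbb E\Big|\frac1\tau\sum_{t\in I_k}\partial f(x)A_{u_k,t}\Big|^2\le\beta^2 .$$

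We call $\beta$ the *persistent heterogeneity*. One can always take $\beta=\Lambda$, but the sum inside the norm allows cancellation.

## 4 Convergence Result

Let $F_0=f(x_0)-f^\star$, $R_0=\|x_0-x^\star\|$ and $\kappa=L/\mu$. To exclude trivial cases, take $\varepsilon\le2LF_0$ in the non-convex case and $\varepsilon\le LR_0^2$ otherwise. Define
$$D=\Lambda+\sigma\sqrt{2\tau},\qquad 
\mathcal H(\varepsilon)=\frac{L(\beta+\theta D)}{\sqrt\varepsilon}+D\Big(\frac{Q}{\sqrt\varepsilon}\Big)^{\frac1{1+\nu}}+\frac{L\sqrt{\tau D}}{\varepsilon^{1/4}} .$$

**Theorem 1.** *Under Assumptions 1 and 3–6, in each case below there is a constant stepsize for which Algorithm 1 has the stated guarantee.*

***Non-convex:*** *$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\varepsilon$ for*
$$T=O\Big(\frac{L\sigma^2}{n\varepsilon^2}+\frac{\mathcal H(\varepsilon)}{\varepsilon}+\frac{L\tau}{\varepsilon}\Big)\cdot F_0 .$$

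***Convex:*** *Under Assumption 2, $\frac1T\sum_{t<T}(\mathbb Ef(\bar x_t)-f^\star)\le\varepsilon$ for*
$$T=O\Big(\frac{\sigma^2}{n\varepsilon^2}+\frac{\sqrt LD}{\varepsilon^{3/2}}+\frac{L\tau}{\varepsilon}\Big)\cdot R_0^2 .$$

***Strongly convex:*** *If also $\mu>0$, there are positive weights $\pi_t$ summing to one such that $\sum_{t<T}\pi_t(\mathbb Ef(\bar x_t)-f^\star)+\mu\mathbb E\|\bar x_T-x^\star\|^2\le\varepsilon$ for*
$$T=\tilde O\Big(\frac{\sigma^2}{\mu n\varepsilon}+\min\Big\{\frac{\sqrt LD}{\mu\sqrt\varepsilon}+\kappa\tau,\ \ \frac{\mathcal H(\mu\varepsilon)}{\mu}+\kappa^2\tau\Big\}\Big).$$

Here $O$ hides absolute constants and $\tilde O$ also hides logarithms. The proof is in Appendix A.

### 4.1 Discussion

Dandi et al. take independent matrices with $\mathbb E|Z(W_t-J)|^2\le(1-p)|Z\Pi|^2$. This gives $\mathbb E|\partial f(x)\Phi_{r,t}|^2\le(1-p)^{t-r-1}\zeta'^2$ for $r<t$. Summing the square roots shows that Assumptions 4–6 hold with
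$$\nu=0,\qquad \tau=\lceil2/p\rceil,\qquad\theta=\tfrac12,\qquad\beta=\Lambda=2\zeta'/p .$$
Then $D=O((\zeta'+\sigma\sqrt p)/p)$, and $\mathcal H(\varepsilon)=O(LD/\sqrt\varepsilon+L\tau)$ by the AM–GM inequality. Theorem 1 therefore returns their three rates. Appendix A.5 treats their slightly different noise conventions.

For $\nu>0$, the exponents improve if $\beta=\theta=0$. Regular Hessians alone do not remove the first-order bias, as the following instance of the expansion of Versini et al. shows.

**Example 1 (A fixed matrix is biased on quadratics).** Let $0<\|W-J\|_2<1$ and $P=\sum_{k\ge1}(W-J)^k\neq0$. Choose a zero-sum row vector $s$ such that $c=sP$ is nonzero with entries in $[-\frac12,\frac12]$. Let $f_i(x)=\frac{1+c_i}2x^2+s_ix$, so that $x^\star=0$. For small $\eta$, the noiseless iteration is a contraction. Its fixed point satisfies
$$X\Pi=-\eta\,\partial f(X)P,\qquad \bar x=-\tfrac1n\langle c,X\Pi\rangle .$$
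Hence $|X|=O(\eta)$ and $\bar x=\eta|c|^2+O(\eta^2)$.

**Example 2 (Optimizing $\zeta'/p$ on a ring).** Let $n\ge5$, $o_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$ and $f_i(x)=\frac12\|x\|^2+\zeta\langle o_i,x\rangle$. Every convex combination of $o_{i-1},o_i,o_{i+1}$ has norm at least $\cos\frac{2\pi}n$. Thus every distribution on $\mathcal M$ has $\zeta'\ge\zeta\cos\frac{2\pi}n$ and $p\le\sin^2\frac{2\pi}n$, so $\zeta'/p=\Omega(n^2\zeta)$.

## 5 Bias-Cancelling Mixing

### 5.1 Motivation

Consider two nodes whose gradients differ by a constant. In suitable units, the difference of their models evolves as $y\mapsto\lambda(y+1)$, where $\lambda=-1$ for a swap, $\lambda=0$ for an average, and $\lambda=1$ for an idle round. Under the cycle *swap, average, idle, idle*, the difference runs through $2,-3,0,1$. These values sum to zero.

On a general graph, we use swaps to make the summed disagreement operator an exact negative multiple of $\Pi$. Idle rounds, which contribute a positive multiple of $\Pi$, then cancel it.

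### 5.2 Proposed Schedule

Let $\Delta$ be the maximum degree of a spanning tree of $\mathcal G$. View the models as tokens that move by swaps. A permutation matrix $C$ records their placement: $C_{ix}=1$ if token $i$ is at node $x$.

**Proposition 1.** *Let $m=80\Delta n$. There are permutation matrices $(C_a)_{a\in\mathbb Z_m}$ with the following properties.*

1. *Each $C_a^\top C_{a+1}$ swaps along a possibly empty matching of $\mathcal G$.*
2. *$\sum_aC_a=mJ$.*
3. *For some $\ell\le8\Delta(6\log_2n+1)$, there are matrices $P_1,\dots,P_\ell$ and indices $a_1,\dots,a_\ell$ such that $P_1\cdots P_\ell=J$, and each $C_{a_j}^\top P_jC_{a_j}$ is a symmetric element of $\mathcal M$ that mixes along a matching.*

Given $a,a'\in\mathbb Z_m$, choose $l\in\{1,\dots,m\}$ with $a+l-1\equiv a'$. Write down $a,a+1,\dots,a+m+l-1$ modulo $m$, and repeat in place each residue that occurs only once. The resulting list $c_0,\dots,c_{2m-1}$ runs from $a$ to $a'$ and contains every residue exactly twice. The *tour* from $a$ to $a'$ with closing matrix $W$ is the sequence
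$$C_{c_0}^\top C_{c_1},\ \dots,\ C_{c_{2m-2}}^\top C_{c_{2m-1}},\ W .$$
The *reversed tour* is built in the same way from the reversed list, with closing matrix $I$.

> **Algorithm 2 (Bias-cancelling schedule).**
> 1. Set $a_0=0$. For $j=1,\dots,\ell$, form the tour from $a_{j-1}$ to $a_j$ with closing matrix $C_{a_j}^\top P_jC_{a_j}$.
> 2. Let $\mathsf v$ consist of these $\ell$ tours, followed by their $\ell$ reversed tours.
> 3. Choose positive integers with $\binom{q_1}2+\binom{q_2}2+\binom{q_3}2=6m\ell$.
> 4. Repeat the sequence $\mathsf w=\mathsf v\,\mathsf I^{q_1}\,\mathsf v\,\mathsf I^{q_2}\,\mathsf v\,\mathsf I^{q_3}$, where $\mathsf I^q$ denotes $q$ identity matrices.

Step 3 is possible by Gauss's theorem that every nonnegative integer is a sum of three triangular numbers, zero included. Every node takes a gradient step in every round, including the idle ones.

**Theorem 2.** *On every connected graph, Algorithm 2 gives a schedule of symmetric matrices in $\mathcal M$ in which each node contacts at most one neighbor per step. With $\tau$ equal to its period, Assumptions 5 and 6 hold with*
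$$\theta=0,\qquad\beta=0,\qquad\Lambda=O(\Delta n\zeta),\qquad\tau=O(\Delta^2n\log n).$$

Both statements are proved in Appendix B. Substituting into Theorem 1 gives the improved rates.

**Corollary 1.** *With this schedule, Theorem 1 holds with $\beta=\theta=0$ and $D=O(\Delta n\zeta+\Delta\sigma\sqrt{n\log n})$. In particular, for $Q$-Lipschitz Hessians, the non-convex and strongly convex complexities are, respectively,*
$$O\Big(\frac{L\sigma^2}{n\varepsilon^2}+\frac{\sqrt QD+L\sqrt{\tau D}}{\varepsilon^{5/4}}+\frac{L\tau}\varepsilon\Big)F_0
\qquad\text{and}\qquad
\tilde O\Big(\frac{\sigma^2}{\mu n\varepsilon}+\frac{\sqrt QD+L\sqrt{\tau D}}{\mu^{5/4}\varepsilon^{1/4}}+\kappa^2\tau\Big).$$

### 5.3 Justifying the Design

The schedule ignores the data. We next show that looking at the data cannot improve its worst-case exponents.

For a non-complete graph, set $\chi=n^{-2}$. If some set $S$ with $n/4\le|S|\le n/2$ contains exactly $b\le n/16$ nodes that have a neighbor outside $S$, we may instead set $\chi=n/(128b)$. Rings and paths with $n\ge32$ thus have $\chi=\Omega(n)$.

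**Theorem 3.** *Fix a connected non-complete graph, $\nu\in[0,1]$, and positive values of $L,Q,\zeta$ and of $F_0$ or $R_0$, with $Q=L$ if $\nu=0$. For all sufficiently small $\varepsilon$, there is a noiseless problem in dimension two with these parameters and the following property. For every $\eta\in(0,2/L]$ and every sequence in $\mathcal M$, the error at $\bar x_t$ is at least $\varepsilon$ for all $t\le T_0$, where:*

| Case | Error | $T_0$, up to an absolute constant |
|---|---|---|
| Non-convex | $\lVert\nabla f\rVert^2$ | $\chi\zeta\,(Q/\sqrt\varepsilon)^{1/(1+\nu)}F_0/\varepsilon$ |
| Convex, $\nu=0$ | $f-f^\star$ | $\chi\zeta\sqrt LR_0^2/\varepsilon^{3/2}$ |
| $0<\mu\le L/16$, $\nu=0$ | $f-f^\star$ | $\chi\zeta\sqrt L/(\mu\sqrt\varepsilon)$ |
| $0<\mu\le L/16$, $\nu>0$ | $f-f^\star$ | $\chi\zeta\,(Q/\sqrt{\mu\varepsilon})^{1/(1+\nu)}/\mu$ |

Stepsizes above $2/L$ already diverge on $f_i=\frac L2\|x\|^2$. Since the bound holds for every sequence, it covers adaptive rules such as the heterogeneity-aware method of Dandi et al.

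On rings and paths, with $\sigma=0$ and small $\varepsilon$, each row matches Corollary 1 up to an absolute constant, and up to a logarithm in the strongly convex case. For $\nu=1$, matching all parameters requires $Q\zeta\ge L^2\log n$. The exponent of $\varepsilon$ matches without this condition, on every connected non-complete graph.

On bounded-degree graphs, the period is also optimal up to a factor $\log n$.

**Proposition 2.** *If a deterministic schedule has $\beta=0$ for all objectives, then $\tau\ge\frac{2n^2}{3(n+2|E|)}$.*

Both lower bounds are proved in Appendix C.

### 5.4 Discussion

The table compares the heterogeneity terms on a ring, showing only the dependence on $n$ and $\varepsilon$ and omitting logarithms.

| | Dandi et al.; Takezawa et al. (2026) | Corollary 1, $\nu=0$ | Corollary 1, $\nu=1$ |
|---|---|---|---|
| Non-convex | $n^2\varepsilon^{-3/2}$ | $n\varepsilon^{-3/2}$ | $n\varepsilon^{-5/4}$ |
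| Convex | $n^2\varepsilon^{-3/2}$ | $n\varepsilon^{-3/2}$ | $n\varepsilon^{-3/2}$ |
| Strongly convex | $n^2\varepsilon^{-1/2}$ | $n\varepsilon^{-1/2}$ | $n\varepsilon^{-1/4}$ |

In the non-convex case with $\nu=1$, the term $\sigma^2/(n\varepsilon^2)$ dominates after $\tilde O(n^{13/3})$ iterations on a heterogeneous ring. The earlier bounds give $O(n^{11})$.

We do not improve the exponent for merely convex objectives. On a well-connected graph, or when $\zeta'\ll\zeta$, a fixed matrix may give the smaller bound at moderate accuracy. Theorem 1 covers both choices. Finally, the nodes can compute $\bar x_T$ exactly by running $\mathsf v$ once without gradient steps.

## 6 Conclusion and Future Work

The first-order heterogeneity bias of D-SGD can be removed on any connected graph by the choice of mixing matrices alone. The resulting exponents are the best that mixing can achieve with a constant stepsize. Open questions include the optimal network factor on graphs without small separators, and the empirical behavior of the schedule, which we have not tested.

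## A Proof of Theorem 1

### A.1 Preliminaries

Write $[\![Z]\!]=(\mathbb E|Z|^2)^{1/2}$ for random matrices and $[\![v]\!]=(\mathbb E\|v\|^2)^{1/2}$ for random vectors. All such norms below are finite, by induction on $t$. The symbol $\lesssim$ hides absolute constants.

Right multiplication by $W_{r,t}$, $\Phi_{r,t}$ or $\Pi$ does not increase $|\cdot|$. The average of the column norms of $Z$ is at most $|Z|$.

We use the Efron–Stein inequality, summed over coordinates. If $g$ is a square-integrable vector function of independent variables, and $g^{(l)}$ is its value after resampling the $l$-th variable, then
$$\mathbb E\|g-\mathbb Eg\|^2\le\tfrac12\sum_l\mathbb E\|g-g^{(l)}\|^2 .$$

Put $h=\eta\tau$ and $\delta=Lh$, and assume $\delta\le1/16$. Define
$$z_j=\bar x_{j\tau},\qquad F_j=\mathbb Ef(z_j)-f^\star,\qquad y_j=[\![X_{j\tau}\Pi]\!],$$
$$e_j=\max_{j\tau\le t\le(j+2)\tau}[\![X_t-z_j\mathbf 1^\top]\!],\qquad d_j=\max_{j\tau\le t\le(j+1)\tau}[\![\bar x_t-z_j]\!]\le e_j .$$

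In the non-convex case, let $\Gamma_j=\partial f(z_j)\Pi$ and $\gamma_j=[\![\nabla f(z_j)]\!]$. In the convex cases, let $\Gamma_j=\partial f(x^\star)$ and $\gamma_j=\sqrt{2LF_j}$. In every case,
$$\Gamma_jJ=0,\qquad[\![\partial f(z_j)-\Gamma_j]\!]\le\gamma_j,\qquad[\![\nabla f(z_j)]\!]\le\gamma_j .$$
For convex objectives, this follows by averaging over $i$ the standard inequality
$$\|\nabla f_i(z)-\nabla f_i(x^\star)\|^2\le2L\big(f_i(z)-f_i(x^\star)-\langle\nabla f_i(x^\star),z-x^\star\rangle\big).$$

### A.2 Recursion for Consensus

Fix $j$ and put $u=j\tau$. For $u\le r<u+2\tau$, write $G_r=\Gamma_j+N_r+\Psi_r$, where
$$N_r=\partial F(z_j,\xi_r)-\partial f(z_j),\qquad \Psi_r=\big(G_r-\partial F(z_j,\xi_r)\big)+\big(\partial f(z_j)-\Gamma_j\big).$$
Unrolling Algorithm 1 gives, for $u\le t\le u+2\tau$,
$$X_t-z_j\mathbf 1^\top=X_u\Pi\,\Phi_{u,t}+V_t+Z_t,\tag{1}$$
where
$$V_t=-\eta\Gamma_jA_{u,t}-\eta\sum_{r=u}^{t-1}N_rW_{r,t},\qquad Z_t=-\eta\sum_{r=u}^{t-1}\Psi_rW_{r,t}.$$

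Let $\mathcal F$ be generated by the whole schedule and the samples before time $u$. Given $\mathcal F$, all columns of all the $N_r$ are independent and centered. Therefore
$$\mathbb E[V_t\mid\mathcal F]=-\eta\Gamma_jA_{u,t},\qquad 
\mathbb E[|V_t|^2\mid\mathcal F]^{1/2}\le\eta\big(|\Gamma_jA_{u,t}|+\sigma\sqrt{2\tau}\big).\tag{2}$$
The iterate $X_u$ is independent of the blocks from $j$ onward, and $\Pi A_{u,t}=A_{u,t}$. Assumptions 5 and 6 can thus be applied to $X_u\Pi$ and $\Gamma_j$ by conditioning on $X_u$.

**Lemma 1.** *Let $w_j=4\delta(y_j+\eta D)+4h\gamma_j$. Then $[\![Z_t]\!]\le w_j$, and*
$$e_j\le2(y_j+\eta D)+4h\gamma_j,\qquad d_j\le\eta\sigma\sqrt{\tau/n}+w_j,\qquad y_{j+1}\le\tfrac34y_j+\tfrac54\eta D+4h\gamma_j .$$

*Proof.* By (2), $[\![V_t]\!]\le\eta D$. By smoothness, $[\![\Psi_r]\!]\le Le_j+\gamma_j$, so $[\![Z_t]\!]\le2\delta e_j+2h\gamma_j$. Hence (1) gives
$$e_j\le y_j+\eta D+2\delta e_j+2h\gamma_j .$$
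This proves the bound on $e_j$, and substituting it back proves the bound on $Z_t$.

The mean column of (1) is $-\frac\eta n\sum_rN_r\mathbf 1+Z_t\mathbf 1/n$, which gives the bound on $d_j$. Multiplying (1) at $t=u+\tau$ by $\Pi$ gives $y_{j+1}\le\theta y_j+\eta D+w_j$. The last claim follows from $\theta\le\frac12$ and $4\delta\le\frac14$. ∎

### A.3 The Bias of a Block

Let
$$v_k=\frac1{n\tau}\sum_{t\in I_k}\partial f(X_t)\mathbf 1,\qquad b_k=[\![v_k-\nabla f(z_k)]\!].$$
Smoothness gives $b_k\le Le_k$. The next lemma is the refinement that exploits cancellation.

**Lemma 2.** *With $j=\max\{k-1,0\}$,*
$$b_k\le L\eta\beta+Q(\eta D)^{1+\nu}+L\big(\theta y_j+w_j+d_j+\eta\sigma\sqrt{2\tau/n}\big).$$

*Proof.* Use (1) with this $j$, so that $u=u_k$, and set
$$\tilde v=\frac1{n\tau}\sum_{t\in I_k}\partial f(z_j\mathbf 1^\top+V_t)\mathbf 1 .$$
If $k=0$, then $X_u\Pi=0$. Otherwise, for $t\in I_k$, the product $\Phi_{u,t}$ begins with a full block. In both cases, smoothness and Lemma 1 give
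$$[\![v_k-\tilde v]\!]\le L(\theta y_j+w_j).$$

*Fluctuation of $\tilde v$.* Changing column $l$ of $N_r$ by a vector $g$ changes column $i$ of $V_t$ by $-\eta(W_{r,t})_{li}\,g$ when $t>r$, and not at all otherwise. The coefficients $(W_{r,t})_{li}$ are nonnegative and sum to one over $i$. Thus $\tilde v$ changes by at most $L\eta\|g\|/n$. Efron–Stein, applied given $\mathcal F$, yields
$$[\![\tilde v-\mathbb E[\tilde v\mid\mathcal F]]\!]^2\le\frac{L^2\eta^2}{n^2}\cdot2\tau n\sigma^2 .$$

*Mean of $\tilde v$.* By Assumptions 1 and 4,
$$\nabla f_i(z_j+g)=\nabla f_i(z_j)+H_ig+r_i(g),\qquad\|H_i\|\le L,\quad\|r_i(g)\|\le Q\|g\|^{1+\nu}.$$
Here $H_i=\nabla^2f_i(z_j)$ if $\nu>0$ and $H_i=0$ if $\nu=0$. These matrices are $\mathcal F$-measurable and do not depend on $t$. By (2) and Jensen's inequality,
$$\big\|\mathbb E[\tilde v\mid\mathcal F]-\nabla f(z_j)\big\|\le L\eta\Big|\frac1\tau\sum_{t\in I_k}\Gamma_jA_{u,t}\Big|+\frac{Q\eta^{1+\nu}}\tau\sum_{t\in I_k}\big(|\Gamma_jA_{u,t}|+\sigma\sqrt{2\tau}\big)^{1+\nu}.$$
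By Assumption 6 and Minkowski's inequality, the right side has $L^2$ norm at most $L\eta\beta+Q(\eta D)^{1+\nu}$.

Finally, $[\![\nabla f(z_j)-\nabla f(z_k)]\!]\le Ld_j$. Adding the four bounds proves the lemma. ∎

Let $T=K\tau$. For positive weights with $1\le\rho_{k+1}/\rho_k\le7/6$, write $\langle a\rangle=\sum_{k<K}\rho_ka_k/\sum_{k<K}\rho_k$. Define
$$\mathcal E=L^2\eta^2(\beta+\theta D)^2+Q^2(\eta D)^{2+2\nu}+L^4\eta^4\tau^2D^2 .$$
Note that $\eta\le1/\mathcal H(\varepsilon)$ implies $\mathcal E\le3\varepsilon$.

**Lemma 3.** *We have*
$$\langle e^2\rangle\lesssim\eta^2D^2+h^2\langle\gamma^2\rangle,\tag{3}$$
$$\langle b^2+L^2d^2\rangle\lesssim\mathcal E+\delta\frac{L\eta\sigma^2}n+\delta^2\langle\gamma^2\rangle.\tag{4}$$

*Proof.* By Lemma 1 and convexity of the square, $y_{j+1}^2\le\frac34y_j^2+4(\frac54\eta D+4h\gamma_j)^2$. Since $y_0=0$ and $\frac76\cdot\frac34<1$, weighted summation gives $\langle y^2\rangle\lesssim\eta^2D^2+h^2\langle\gamma^2\rangle$. Together with Lemma 1, this proves (3), and it also gives
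$$L^2\langle w^2\rangle\lesssim L^2\delta^2\eta^2D^2+\delta^2\langle\gamma^2\rangle .$$
Now square and average Lemma 2 and the bound on $d_j$. Each index $j$ arises from at most two indices $k$, with $\rho_k\le\frac76\rho_j$. This gives (4). ∎

### A.4 Convergence Rate

Mixing preserves the average, so
$$z_{k+1}=z_k-h(v_k+\omega_k),\qquad\omega_k=\frac1{n\tau}\sum_{t\in I_k}\big(G_t-\partial f(X_t)\big)\mathbf 1 .$$
The summands are martingale differences, with conditionally independent contributions from the nodes. Hence $\mathbb E[\omega_k\mid z_k]=0$ and $[\![\omega_k]\!]^2\le\sigma^2/(n\tau)$. Consequently,
$$[\![v_k+\omega_k]\!]^2\le3\Big(\gamma_k^2+b_k^2+\frac{\sigma^2}{n\tau}\Big).\tag{5}$$

Below, $c\le1/16$ is a sufficiently small absolute constant. It suffices to reach error $O(\varepsilon)$ and then rescale $\varepsilon$. Rounding $T$ up to a multiple of $\tau$ does not affect the stated bounds.

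**Non-convex case.** Smoothness and (5) give
$$F_{k+1}\le F_k-h\gamma_k^2+h\gamma_kb_k+\frac{3Lh^2}2\Big(\gamma_k^2+b_k^2+\frac{\sigma^2}{n\tau}\Big)
\le F_k-\frac h4\gamma_k^2+hb_k^2+\frac{3hL\eta\sigma^2}{2n}.\tag{6}$$
Sum with $\rho_k=1$ and apply (4). For $\delta\le c$, the term $\delta^2\langle\gamma^2\rangle$ is absorbed, leaving
$$\langle\gamma^2\rangle\lesssim\frac{F_0}{\eta T}+\frac{L\eta\sigma^2}n+\mathcal E .$$
For $t\in I_k$ we have $\mathbb E\|\nabla f(\bar x_t)\|^2\le2\gamma_k^2+2L^2d_k^2$. By (4), the same bound therefore holds for the average over all $t<T$. The claim follows with
$$\frac1\eta=\frac{L\tau}c+\frac{L\sigma^2}{n\varepsilon}+\mathcal H(\varepsilon),\qquad T\ge\frac{F_0}{\eta\varepsilon}.$$

**Convex cases.** Let $R_k=[\![z_k-x^\star]\!]$. Then
$$R_{k+1}^2=R_k^2-2h\,\mathbb E\langle v_k,z_k-x^\star\rangle+h^2[\![v_k+\omega_k]\!]^2 .$$
We bound the inner product in two ways. Smoothness and $\mu$-convexity give, as in Karimireddy et al. (2020),
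$$\begin{aligned}\langle\nabla f_i(x),z-x^\star\rangle&\ge f_i(z)-f_i(x^\star)+\tfrac\mu2\|x-x^\star\|^2-\tfrac L2\|x-z\|^2\\&\ge f_i(z)-f_i(x^\star)+\tfrac\mu4\|z-x^\star\|^2-L\|x-z\|^2 .\end{aligned}$$
Averaging over the block shows that the expected inner product is at least $F_k+\frac\mu4R_k^2-Le_k^2$. If $\mu>0$, it is also at least
$$F_k+\tfrac\mu2R_k^2-b_kR_k\ge F_k+\tfrac\mu4R_k^2-b_k^2/\mu .$$

Let $a_k=\min\{Le_k^2,b_k^2/\mu\}$, with $a_k=Le_k^2$ if $\mu=0$. Then $b_k^2\le La_k$, and (5) yields
$$R_{k+1}^2\le\Big(1-\frac{h\mu}2\Big)R_k^2-hF_k+3ha_k+\frac{3h\eta\sigma^2}n.\tag{7}$$
Take $\rho_k=(1-h\mu/2)^{-(k+1)}$, whose consecutive ratios are at most $32/31$, and put $\Sigma=\sum_{k<K}\rho_k$. Telescoping, with $h\mu\Sigma/2\le\rho_{K-1}$, gives
$$\langle F\rangle+\frac\mu2R_K^2\le\frac{R_0^2}{h\Sigma}+3\langle a\rangle+\frac{3\eta\sigma^2}n.\tag{8}$$

Since $\gamma_k^2=2LF_k$, inequalities (3) and (4) give, respectively,
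$$\langle a+Ld^2\rangle\lesssim L\eta^2D^2+\delta^2\langle F\rangle,\qquad
\langle a+Ld^2\rangle\lesssim\frac{\mathcal E}\mu+\kappa\delta\frac{\eta\sigma^2}n+\kappa\delta^2\langle F\rangle .$$
For $t\in I_k$, smoothness gives $\mathbb Ef(\bar x_t)-f^\star\le2F_k+Ld_k^2$. Set $\pi_t=\rho_k/(\tau\Sigma)$ on $I_k$. After absorbing $\langle F\rangle$ in (8), the error in Theorem 1 is at most a constant times
$$\frac{R_0^2}{h\Sigma}+\frac{\eta\sigma^2}n+\begin{cases}L\eta^2D^2&\text{if }\delta\le c,\\ \mathcal E/\mu&\text{if }\mu>0\text{ and }\delta\le c/\kappa.\end{cases}$$
The last two terms are $O(\varepsilon)$ for the respective choices
$$\frac1\eta=\frac{L\tau}c+\frac{\sigma^2}{n\varepsilon}+\frac{\sqrt LD}{\sqrt\varepsilon},\qquad
\frac1\eta=\frac{\kappa L\tau}c+\frac{\sigma^2}{n\varepsilon}+\mathcal H(\mu\varepsilon).$$
For the convex claim, use $\mu=0$, so that $h\Sigma=\eta T$, and take $T\ge R_0^2/(\eta\varepsilon)$. For $\mu>0$ we have $\Sigma\ge e^{\mu\eta T/2}$, so $T\ge\frac2{\mu\eta}\log\frac{R_0^2}{h\varepsilon}$ suffices. ∎

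### A.5 Other Noise Conventions

Dandi et al. bound the variance only at matrices $X$ with equal columns. We used other matrices only to bound $\omega_k$. Under their condition, smoothness gives $[\![\omega_k]\!]^2\le2(\sigma^2+L^2e_k^2)/(n\tau)$. This adds $O(hL^2e_k^2)$ to (6) and $O(hLe_k^2)$ to (7). By (3), the non-convex bound for $\nu=0$, the convex bound and the first strongly convex bound are unchanged. These are the bounds used in Section 4.1.

Their strongly convex drift term uses the variance $\sigma_\star^2$ at $x^\star$, and its proof uses convexity of the sample functions $F_i(\cdot,\xi)$. In that case we may take $N_r=\partial F(x^\star,\xi_r)-\partial f(x^\star)$ and $\Psi_r=G_r-\partial F(x^\star,\xi_r)$. The inequality at the end of A.1, applied to each sample function, again gives $[\![\Psi_r]\!]\le Le_j+\gamma_j$. The same proof then permits $\sigma_\star$ in place of $\sigma$ in $D$.

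## B Proofs for the Schedule

### B.1 Proof of Proposition 1

**Ordering the nodes.** We use an ordering of the kind found by Sekanina (1960). Traverse the spanning tree depth-first, through positions $0,\dots,2n-2$. Mark the first visit to each node of even depth and the last visit to each node of odd depth.

Position $0$ is marked. If the move from position $2j-1$ goes up, that position is marked. If it goes down, position $2j$ is marked. Consecutive marks are therefore at most three moves apart.

Order the nodes by their marks, and call the tree path between two consecutive nodes a *link*. Each link has at most three edges. Each tree edge is traversed twice, so it lies on at most two links, and each node lies on at most $2\Delta$ links. A link thus meets fewer than $8\Delta$ others. Greedy coloring splits the links into $8\Delta$ classes of vertex-disjoint links.

**Swapping.** Name the nodes, in this order, $0,1,-1,2,-2,\dots$ modulo $n$. Each of the reflections $x\mapsto-x$ and $x\mapsto1-x$ then exchanges only endpoints of links.

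Implement a reflection one class at a time. For a link with edges $g_1,g_2,g_3$, swapping along $g_1,g_2,g_3,g_2,g_1$ exchanges its endpoint tokens and restores its interior tokens. Treat shorter links in the same way, padding symmetrically to five rounds. The two exchanged tokens are then adjacent just before the third round. One reflection takes $40\Delta$ rounds.

Start with token $i$ at node $i$. Alternate the two reflections, beginning with $x\mapsto-x$, for $2n$ reflections in total. Let $C_a$ be the placement after $a$ rounds. Two reflections shift every token by one, so $C_m=C_0=I$. This proves (1).

The matrix $C=C_{80\Delta}$ is an $n$-cycle, and $C_{80\Delta j+i}=C^jC_i$. Since $\sum_{j<n}C^j=nJ$, we obtain (2).

Before reflection number $2j$, token $i$ is at node $i+j$. Before reflection $2j+1$, it is at $-i-j$. Hence reflection number $l\in\{0,\dots,2n-1\}$ exchanges exactly the distinct tokens $i,i'$ with $i+i'\equiv-l\pmod n$.

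**Averaging.** Call a symmetric doubly stochastic matrix on the tokens a *pair step* if all pairs that it mixes have the same sum modulo $n$. These pairs are disjoint and are exchanged in one reflection. A pair step therefore factors into $8\Delta$ matrices, one per class, each mixing only pairs that are adjacent in a common placement $C_a$. To prove (3), it remains to write $J$ as a product of at most $6\log_2n+1$ pair steps.

Let $N=2^k\le n<2N$. Identify any $N$ consecutive tokens with $\mathbb Z_N$, and let $g(x)$ be their values. For $j=k,k-1,\dots,1$, average each $x$ with $2^j-1-x$ modulo $N$. The pairs in one stage have at most two different integer sums, so each stage takes at most two pair steps.

We claim that after stage $j$,
$$g(x)=g(x+2^j)=g(-1-x).$$
This is clear for $j=k$. If it holds for $j+1$, then stage $j$ replaces $g(x)$ by $\frac12(g(x)+g(x-2^j))$, which satisfies it for $j$. At $j=1$ the claim forces $g$ to be constant. Thus $2k$ pair steps average any $N$ consecutive tokens.

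Put $r=n-N<N$ and proceed as follows.

1. Average tokens $0,\dots,N-1$, and then tokens $r,\dots,n-1$. The first $r$ tokens now share a value $g$, and the other $N$ share a value $g'$.
2. Pair each $i<r$ with $n-1-i$, giving weight $N/n$ to the partner. The first $r$ tokens now hold the global mean $(rg+Ng')/n$.
3. Average tokens $r,\dots,n-1$ again. The total is preserved, so they also hold the global mean.

This uses at most $6k+1$ pair steps. ∎

### B.2 Proof of Theorem 2

Consecutive entries of a tour list differ by at most one, and a swap matrix is its own transpose. By Proposition 1, all matrices in the schedule have the required form.

For a finite sequence $\mathsf a=(W_0,\dots,W_{k-1})$, define
$$\Phi(\mathsf a)=\Phi_{0,k},\quad A(\mathsf a)=\sum_{r<k}\Phi_{r,k},\quad B(\mathsf a)=\sum_{t<k}\Phi_{0,t},\quad M(\mathsf a)=\sum_{r<t<k}\Phi_{r,t}.$$
Since $\Phi_{r,s}\Phi_{s,t}=\Phi_{r,t}$, concatenation obeys
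$$\begin{aligned}\Phi(\mathsf{ab})&=\Phi(\mathsf a)\Phi(\mathsf b),& A(\mathsf{ab})&=A(\mathsf a)\Phi(\mathsf b)+A(\mathsf b),\\ B(\mathsf{ab})&=B(\mathsf a)+\Phi(\mathsf a)B(\mathsf b),& M(\mathsf{ab})&=M(\mathsf a)+M(\mathsf b)+A(\mathsf a)B(\mathsf b).\end{aligned}\tag{9}$$

**One tour.** Put $U_t=C_{c_t}-J$. Then $\Phi_{r,t}=U_r^\top U_t$ for $r\le t<2m$, and $\sum_tU_t=0$ by Proposition 1(2). For any closing matrix $W$,
$$B=U_0^\top\sum_tU_t=0,\qquad A=\Big(\sum_rU_r\Big)^\top U_{2m-1}W=0 .$$
Expanding $(\sum_tU_t)^\top(\sum_tU_t)=0$ gives
$$M+M^\top=-2m\Pi .$$
The reversed tour also has $A=B=0$, and its matrix $M$ is the transpose of that of the original tour.

**The sequence $\mathsf v$.** By (9), $A(\mathsf v)=B(\mathsf v)=0$ and $M(\mathsf v)=-2m\ell\,\Pi$. The product of all matrices in its first $\ell$ tours is
$$\prod_{j=1}^\ell C_{a_{j-1}}^\top P_jC_{a_j}=C_{a_0}^\top JC_{a_\ell}=J .$$
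Hence $\Phi(\mathsf v)=0$.

**The period.** We have $M(\mathsf I^q)=\binom q2\Pi$. By (9), the sequence $\mathsf v\mathsf I^q$ has $\Phi=B=0$ and $M=\big(\binom q2-2m\ell\big)\Pi$. The choice of $q_1,q_2,q_3$ therefore gives
$$\Phi(\mathsf w)=B(\mathsf w)=M(\mathsf w)=0 .$$
In particular, $\theta=0$. The sum $\sum_{t\in I_k}A_{u_k,t}$ equals $M(\mathsf w)$ for $k=0$ and $M(\mathsf w)+A(\mathsf w)B(\mathsf w)$ for $k\ge1$. Both vanish, so $\beta=0$.

**Sizes.** Since $\ell\le m$, we have $q_i\le1+\sqrt{12m\ell}\le5m$. Thus $\tau\le12m\ell+15m=O(\Delta^2n\log n)$.

Each $A_{k\tau,t}$ in Assumption 6 is the matrix $A$ of a prefix of $\mathsf{ww}$. By (9), complete tours contribute zero to it, as does an idle stretch followed by a complete copy of $\mathsf v$. What remains comes from at most one idle stretch and one incomplete tour. These contribute at most $7m$ terms, each of operator norm at most one. Since $A_{k\tau,t}=\Pi A_{k\tau,t}$, we may take $\Lambda=7m\zeta$. ∎

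## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

**A pattern that mixes slowly.** We first find a zero-sum row vector $s\in[-1,1]^n$, a number $\alpha>0$ and an integer $k_0\ge1$ such that $\alpha k_0\ge\chi$ and, for every schedule and every $t$,
$$\frac1n\Big\|\sum_{r=t}^{t+k-1}sW_{r,t+k}\Big\|_1\ge\alpha k\qquad(1\le k\le k_0).\tag{10}$$

For a general non-complete graph, take distinct non-adjacent nodes $i,j$ and $s=\mathbf 1_{\{i\}}^\top-\mathbf 1^\top/n$. Then $(sW)_j=-1/n$ for all $W\in\mathcal M$, so $k_0=1$ and $\alpha=n^{-2}$ work.

Given a set $S$ as in Section 5.3, take $s=\mathbf 1_S^\top-\frac{|S|}n\mathbf 1^\top$ and $k_0=\lfloor n/(16b)\rfloor\ge n/(32b)$. The entries of $\mathbf 1_S^\top W_{r,t}$ lie in $[0,1]$, so their sum over $S$ decreases by at most $b$ per step. Each summand in (10) therefore has sum over $S$ at least
$$|S|-\frac{|S|^2}n-bk_0\ge\frac n8 .$$
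Its total sum is zero, so (10) holds with $\alpha=1/4$.

**The instance.** For parameters $\rho>0$ and $0<\mu'\le\lambda\le L/8$, put $a=Q\rho^\nu/16$ and define
$$f_i(u,v)=\psi(u)+\zeta s_iu+\frac{\mu'}2v^2,\qquad\psi(0)=0,$$
$$\psi'(u)=\lambda u+\phi(u),\qquad\phi(u)=a\big(\sqrt{u^2+\rho^2}-\rho\big).$$
Start from $(0,v_0)$ with $v_0>0$, and suppose that
$$a\le\lambda/2,\qquad\rho\le\alpha\zeta/(6L).\tag{11}$$
Then $\psi''\in[\lambda/2,3\lambda/2]$, the minimizer of $f$ is the origin, and the heterogeneity is at most $\zeta$ everywhere. Assumption 4 holds because
$$|\psi''(u)-\psi''(u')|\le\min\{2a,\ a|u-u'|/\rho\}\le Q|u-u'|^\nu .$$

**Large stepsizes cause bias.** Let $\eta_0=6\rho/(\chi\zeta)$ and suppose that $\eta_0\le\eta\le2/L$. Let $U_t$ be the row of first coordinates of $X_t$, and put $l_t=\|U_t\|_1/n$. Set
$$k=\min\{k_0,\lfloor1/(4\eta\lambda)\rfloor\}\ge1 .$$
Doubly stochastic matrices do not increase the $\ell_1$ norm, and $|\psi'(u)|\le\frac32\lambda|u|$. Unrolling $k$ steps and using (10) gives
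$$\alpha\eta\zeta k\le l_t+l_{t+k}+\tfrac32\eta\lambda\sum_{r=t}^{t+k-1}l_r .$$
Sum this over $k$ consecutive values of $t$. Since $\frac32\eta\lambda k\le\frac38$, the average of $l_r$ over any $2k$ consecutive times is at least $\alpha\eta\zeta k/3$. Moreover, $\eta k\ge\min\{\eta k_0,1/L\}$. By (11) and $\eta\ge\eta_0$, this average is at least $2\rho$.

Let $\bar\phi_t=\frac1n\sum_i\phi(U_{t,i})$. We have $\bar\phi_t\ge0$ and $\bar\phi_t\ge a(l_t-\rho)$. Thus $\bar\phi_t$ has average at least $a\rho$ over any $2k$ consecutive times. The mean first coordinate satisfies
$$\bar u_t=-\eta\sum_{r<t}(1-\eta\lambda)^{t-1-r}\bar\phi_r .$$
Let $k'$ be the largest multiple of $2k$ not exceeding $1/(2\eta\lambda)$, so that $k'\ge1/(4\eta\lambda)$. For $t\ge1/(2\eta\lambda)$, keep only the last $k'$ terms, whose geometric weights are at least $1/2$. This gives $|\bar u_t|\ge a\rho/(8\lambda)$. With $g=Q\rho^{1+\nu}/256$, the bound $\psi''\ge\lambda/2$ yields
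$$\psi'(\bar u_t)^2\ge g^2,\qquad\psi(\bar u_t)\ge g^2/\lambda.\tag{12}$$

**Small stepsizes are slow.** The second coordinate is $v_t=(1-\eta\mu')^tv_0$, which is at least $v_0/2$ for $t\le1/(2\eta\mu')$. Define
$$T_0=\frac1{2\eta_0\mu'}=\frac{\chi\zeta}{12\rho\mu'},$$
and let $t\le T_0$. If $\eta\le\eta_0$ or $t\le1/(2\eta\lambda)$, then $v_t\ge v_0/2$. Otherwise, (12) holds.

**Parameters.** In each case, choose $\rho$ so that $g$ has the stated value.

- *Non-convex.* Take $\lambda=L/8$, $g^2=\varepsilon$, $\mu'=2\varepsilon/F_0$ and $v_0^2=2F_0/\mu'$. Either alternative gives $\|\nabla f(\bar x_t)\|^2\ge\varepsilon$.
- *Convex, $\nu=0$.* Take $\lambda=L/8$, $g^2=\lambda\varepsilon$, $\mu'=8\varepsilon/R_0^2$ and $v_0=R_0$. Either alternative gives $f(\bar x_t)-f^\star\ge\varepsilon$.
- *Strongly convex.* Take $\mu'=\mu$, $v_0=R_0$ and $g^2=\lambda\varepsilon$, with $\lambda=L/8$ if $\nu=0$ and $\lambda=2\mu$ otherwise. Every $f_i$ is $\mu$-strongly convex. For $\varepsilon\le\mu R_0^2/8$, either alternative gives $f(\bar x_t)-f^\star\ge\varepsilon$.

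For $\nu=0$ we have $a=L/16=\lambda/2$. For $\nu>0$ we have $a\to0$ as $\varepsilon\to0$. Since also $\rho\to0$, the conditions (11) and $\mu'\le\lambda$ hold for small $\varepsilon$. Substituting $\rho=(256g/Q)^{1/(1+\nu)}$ into $T_0$ gives the four bounds. ∎

### C.2 Proof of Proposition 2

If $\beta=0$ for all objectives, then $\sum_{t\in I_1}A_{0,t}=0$. Equivalently,
$$\sum_{t=\tau}^{2\tau-1}\sum_{r<t}W_{r,t}=qJ,\qquad q=\sum_{t=\tau}^{2\tau-1}t\le\tfrac32\tau^2 .$$
Sum the entries on the diagonal and at the ordered pairs of adjacent nodes. On the left, all terms are nonnegative, and those with $r=t-1$ contribute $\tau n$. The right side gives $q(n+2|E|)/n$. Hence $\tau n\le\frac32\tau^2(n+2|E|)/n$. ∎
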